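# On the Limit of Non-convex RKDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The manuscript [1] studies a fixed number of reweighting steps for a robust kernel density estimator (RKDE) with a non-convex quartic loss. We find the limit of the estimator itself, for that loss and the Gaussian kernel, in every dimension.

Suppose the sampling density $f$ is uniformly continuous, $\sigma\to0$ and $n\sigma^d/\log n\to\infty$. Then every global minimizer is asymptotically one bump of width $\sigma$, located near a maximizer of $f$, whose shape does not depend on $f$. Suppose also that $f$ has a unique global mode, which is $C^3$ and nondegenerate, and that $n\sigma^{d+4}/(\log n)^{d+1}\to\infty$. Then reweighting from the KDE reaches this shape, and is asymptotically globally optimal, after $O(\log(1/\sigma))$ steps. Under the same assumptions the mean of the RKDE estimates the mode, with an explicit bias and Gaussian fluctuations.

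The shape comes from the extremizer of the Gaussian autocorrelation inequality. We prove that this extremizer is unique up to translation and scalar multiples. We also prove that, for the Gaussian weight, the fixed point method conjectured by de Dios Pont and Madrid converges to it from every nonzero, nonnegative, integrable starting point.

## 1 Profiles

**Definition 1.** Let $k$ be the standard Gaussian density on $\mathbb R^d$ and let $K$ be convolution with $k$. A *profile* is a nonzero $w\in L^1(\mathbb R^d)$ such that, for some $\lambda>0$,
$$w=(u-1)^+\ \text{ with }\ u=\lambda^{-1}Kw,\qquad\text{and}\qquad \int w^2=\int w .$$

Since $u$ is smooth and vanishes at infinity, $w$ is Lipschitz with compact support. Profiles will be the limiting weights of the RKDE.

The first equation alone has one solution, up to translation, for each $\lambda\in(0,1)$ [4, 10]. We need to show that at most one $\lambda$ is compatible with the second equation.

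**Definition 2.** Let $E$ be an open half-space and $x^E$ the reflection of $x$ in $\partial E$. A function $\phi$ *leans away from $E$* if $\phi(x)\le\phi(x^E)$ for all $x\in E$.

Nondecreasing pointwise maps preserve this property. So does $K$, because
$$K\phi(x^E)-K\phi(x)=\int_E\big[k(x-y)-k(x-y^E)\big]\big[\phi(y^E)-\phi(y)\big]\,dy \tag{1}$$
and the first bracket is positive on $E\times E$.

We say that $u\in C^1$ leans *strictly* if $u(x)<u(x^E)$ on $E$ and its normal derivative into $E$ is negative on $\partial E$. In that case $(u(x^E)-u(x))/\operatorname{dist}(x,\partial E)$ is bounded below by a positive constant on bounded subsets of $E$. This quotient is a multiple of an average of the normal derivative. Hence, on any fixed bounded set, the inequality survives small translations of $E$ and small $C^1_{\rm loc}$ perturbations of $u$.

The next proposition is known [5]. We give a moving plane proof in the style of [6].

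**Proposition 1.** *A profile is radial about its barycenter, and away from that point $u$ has negative radial derivative.*

*Proof.* Let $E_t=\{x_1>t\}$. The profile $w$ leans away from $E_t$ for large $t$, but not for very negative $t$. Let $t_0$ be least such that it does so for all $t\ge t_0$.

If $w$ were not symmetric in $\partial E_{t_0}$, then $u$ would lean strictly by (1). We would then have $u(x)\le u(x^{E_t})$ on $E_t\cap\operatorname{supp}w$ for all $t$ near $t_0$, contradicting minimality. So $w$ has a hyperplane of symmetry in every direction, and each one contains the barycenter. For $t>t_0$, (1) gives $\partial_1u<0$ on $\partial E_t$. ∎

We use two classical facts.

* *Chebyshev's inequality.* Tilting a measure on the line by a positive nondecreasing function does not decrease the mean of a nondecreasing function.
* *Jentzsch's theorem.* A symmetric Hilbert–Schmidt operator with an a.e. positive kernel has a simple, strictly dominant eigenvalue. Its eigenfunction is the only positive one, and normalized iterates of any positive function converge to it.

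**Proposition 2.** *Any two profiles are translates of each other.*

Treating the radial derivative as a positive eigenfunction is an idea from [4, 10]. The monotone ratio arguments are standard in total positivity [11].

*Proof of Proposition 2.* Center the profiles at $0$ and regard them as functions of $z=|x|^2/2$. With $a=d/2$, Lebesgue measure becomes a multiple of $z^{a-1}dz$. Let $w$ be the profile with the larger support, $[0,\zeta]$, and put $v=-du/dz$. For $\alpha>0$ and $z\ge0$ define
$$\Lambda(z)=\sum_{j\ge0}\frac{z^j}{j!\,\Gamma(j+a+1)},\qquad A_\alpha F(z)=e^{-\alpha z}\int_0^\zeta\Lambda(\alpha^2zt)\,e^{-\alpha t}F(t)\,t^a\,dt .$$

The mean of $ye^{x\cdot y}$ over the sphere $|y|^2/2=t$ is $\Gamma(a)\,t\Lambda(zt)\,x$. So the identity $\lambda\nabla u=K\nabla w$ reads $\lambda v=A_1v$ on $[0,\infty)$.

Jentzsch's theorem applies to $A_\alpha$ on $L^2([0,\zeta],t^adt)$. One more application of $A_\alpha$ makes the convergence of normalized iterates pointwise on $[0,\infty)$.

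The function $y\mapsto\log\Lambda(e^y)$ is convex, so $\Lambda(z't)/\Lambda(zt)$ is nondecreasing in $t$ when $z'>z$. Chebyshev's inequality then gives, for positive $F_1,F_2$,
$$F_2/F_1\text{ nondecreasing on }[0,\zeta]\ \Longrightarrow\ A_\alpha F_2/A_\alpha F_1\text{ nondecreasing on }[0,\infty). \tag{2}$$

*Step 1: $v$ is nonincreasing and log-concave in $z$.* It suffices to show that $A_1$ preserves these properties, since we can then iterate from the constant function. Let $F$ be smooth and positive with these properties, and put $\tilde F=e^{-t}F$ and $I_p=\int_0^\zeta t^p\tilde F\,dt$. Then
$$A_1F=e^{-z}\sum_jc_j\frac{z^j}{j!},\qquad c_j=\frac{I_{j+a}}{\Gamma(j+a+1)}.$$
With $p=j+a+1$, integration by parts gives
$$\frac{c_j}{c_{j+1}}=\frac{pI_{p-1}}{I_p}=\frac{\tilde F(\zeta)}{\int_0^\zeta(t/\zeta)^p\tilde F\,dt}+\frac{\int_0^\zeta(-\tilde F'/\tilde F)\,t^p\tilde F\,dt}{I_p}.$$
The function $-\tilde F'/\tilde F$ is nondecreasing and at least $1$. So both summands are nondecreasing in $p$, and $c_{j+1}/c_j$ is nonincreasing and at most $1$.

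The logarithmic derivative of $\sum c_jz^j/j!$ is the mean of $c_{j+1}/c_j$ under weights proportional to $c_jz^j/j!$. It is therefore nonincreasing in $z$ and at most $1$, as required.

*Step 2: a bound from $\int w^2=\int w$.* Let $S(z)=e^zv(z)$ and $b=S'/S$. By Step 1, $b$ is nonincreasing. We claim that $b\le1/2$.

For the Gaussian kernel, $K(x_iw)=(x_i+\partial_i)Kw$. Hence
$$\lambda\int x_iw\,\partial_iw=\langle K\partial_iw,x_iw\rangle=\langle\partial_iw,K(x_iw)\rangle=\lambda\int\partial_iw\,\big(x_i(w+1)+\partial_iw\big).$$
This gives $\int(\partial_iw)^2=\int w$, and so $\int|\nabla w|^2=d\int w^2$.

Write $[F]=\int_0^\zeta Fz^adz$. After an integration by parts the last identity becomes $[v^2]=2[vw]$. The ratio
$$\frac{w(z)}{v(z)}=\int_0^{\zeta-z}\frac{v(z+t)}{v(z)}\,dt$$
is nonincreasing, by log-concavity of $v$. Tilting $wz^adz$ by the nonincreasing function $v$ therefore gives
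$$2=\frac{[v^2]}{[vw]}\le\frac{[v]}{[w]}=\frac{(a+1)[v]}{[zv]}.$$
The series in Step 1, with $F=v$, now yields
$$b(0)=\frac{[ze^{-z}v]}{(a+1)[e^{-z}v]}\le\frac{[zv]}{(a+1)[v]}\le\frac12 .$$

*Step 3: comparison after dilation.* The other profile has support $[0,\alpha\zeta]$ for some $\alpha\le1$. Let $u_1,w_1$ be its two functions composed with $z\mapsto\alpha z$, and let $v_1=-u_1'$. Then $v_1$ is a positive eigenfunction of $A_\alpha$, and
$$\int_\zeta^\infty v_1\,dz=\int_\zeta^\infty v\,dz=1. \tag{3}$$
If $\alpha=1$, then Jentzsch's theorem and (3) give $v_1=v$, and we are done.

Suppose $\alpha<1$. We have
$$\frac{A_\alpha v(z)}{\lambda v(z)}=\frac{A_1(e^{(1-\alpha)t}v)}{A_1v}(\alpha^2z)\cdot\frac{e^{(1-\alpha)z}S(\alpha^2z)}{S(z)}.$$
The first factor is nondecreasing by (2). By Step 2, the logarithmic derivative of the second factor is
$$1-\alpha+\alpha^2b(\alpha^2z)-b(z)\ \ge\ (1-\alpha)\big(1-(1+\alpha)b(z)\big)>0 .$$
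So $A_\alpha v/v$ is strictly increasing. By (2), every ratio $A_\alpha^{j+1}v/A_\alpha^jv$ is nondecreasing. Multiplying these ratios and passing to the limit shows that $v_1/v$ is strictly increasing on $[0,\infty)$.

Now (3) forces $v_1<v$ on $[0,\zeta]$. The ratio $w_1(z)/w(z)$ is the $v$-weighted mean of $v_1/v$ over $[z,\zeta]$, so it is nondecreasing and less than $1$. Integrating over $\mathbb R^d$ and using Chebyshev's inequality,
$$1=\frac{\int w_1^2}{\int w_1}<\frac{\int ww_1}{\int w_1}\le\frac{\int w^2}{\int w}=1,$$
a contradiction. ∎

## 2 Basics

Let $X_1,X_2,\dots$ be iid with a uniformly continuous pdf $f$. Such an $f$ vanishes at infinity, and we put $M=\max f$. The bandwidth $\sigma=\sigma_n$ tends to $0$. The kernel $k_\sigma=\sigma^{-d}k(\cdot/\sigma)$ has RKHS $\mathcal H_\sigma$ and feature map $\Phi_\sigma(x)=k_\sigma(\cdot-x)$. The KDE is $\bar f_{\sigma,n}=\frac1n\sum_i\Phi_\sigma(X_i)$.

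Kim and Scott [12] define an RKDE as a minimizer of $\sum_i\rho(\|\Phi_\sigma(X_i)-g\|_{\mathcal H_\sigma})$ over $g\in\mathcal H_\sigma$. Throughout we use the non-convex loss
$$\rho(t)=k_\sigma(0)^2-\big((k_\sigma(0)-t^2)^+\big)^2 .$$
Expanding the squared distance shows that an RKDE is a maximizer of
$$J_{\sigma,n}(g)=\frac1n\sum_{i=1}^n\Big(\big(2g(X_i)-\|g\|^2_{\mathcal H_\sigma}\big)^+\Big)^2 .$$
For this loss, the reweighting step of [12] and its population version are the maps studied in [1]:
$$R_{\sigma,n}(g)=\frac{\sum_i\Phi_\sigma(X_i)(2g(X_i)-\|g\|_{\mathcal H_\sigma}^2)^+}{\sum_i(2g(X_i)-\|g\|_{\mathcal H_\sigma}^2)^+},\qquad R(g)=\frac{f\,(2g-\|g\|_2^2)^+}{\int f\,(2g-\|g\|_2^2)^+}.$$

**Assumption A.** The density $f$ has a unique global maximizer $x_0$ and is $C^3$ near $x_0$. The Hessian $H=\nabla^2f(x_0)$ is negative definite. The bandwidth satisfies $n\sigma^{d+4}/(\log n)^{d+1}\to\infty$.

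The assumption allows any number of other local modes. In proofs under it we take $x_0=0$.

It is convenient to rescale the bandwidth to one. Let $\mathcal H=\mathcal H_1$ and $\mathcal D=\{K\pi:\pi\text{ a probability measure}\}$. For nonzero $g\in\mathcal H$ put
$$s_g=\|g\|^2_{\mathcal H},\qquad u_g=2g/s_g,\qquad w_g=(u_g-1)^+ .$$
If $g=K\pi\in\mathcal D$, then $s_g=\int g\,d\pi\le\max g\le k(0)$, so $\max w_g\ge1$. For a measure $\nu$ with $K\nu$ bounded, write $\nu(\phi)=\int\phi\,d\nu$ and
$$J_\nu(g)=s_g^2\,\nu(w_g^2),\qquad R_\nu(g)=K(w_g\nu)/\nu(w_g).$$
Finally let
$$\nu_n=\frac1{n\sigma^d}\sum_{i=1}^n\delta_{X_i/\sigma},\qquad f_\sigma=f(\sigma\,\cdot),\qquad \eta_n=\nu_n-f_\sigma\,dx .$$
Replacing $g$ by $\sigma^dg(\sigma\,\cdot)$ turns $R_{\sigma,n}$ into $R_{\nu_n}$ and $\sigma^dJ_{\sigma,n}$ into $J_{\nu_n}$. The proofs in Sections 3 and 4 use these coordinates.

**Definition 3.** A sequence of measures $\mu_n$ is *flat with height $M$* if $\|K\mu_n\|_\infty\to M$ and $\sup_p|K\mu_n(p+x)-K\mu_n(p)|\to0$ for each $x$.

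We write $\theta(g)=\int xg(x)dx$ for the mean of a pdf and $B_r=B(0,r)$. The positive constants $c,C$ may change from line to line.

## 3 Main Results

For nonzero $\phi\in L^1\cap L^2$ let
$$\mathcal Q(\phi)=\frac{\langle\phi,K\phi\rangle}{\|\phi\|_1\|\phi\|_2},\qquad\gamma=\sup\mathcal Q .$$
Young's inequality gives $\gamma<\infty$.

**Theorem 1.** *In each dimension there is exactly one profile $W$ centered at $0$. The real maximizers of $\mathcal Q$ are the nonzero multiples of the translates of $W$. For every nonzero $\phi_0\ge0$ in $L^1$, the sequence*
$$\phi_{m+1}=\Big(\frac{2\|\phi_m\|_1K\phi_m}{\langle\phi_m,K\phi_m\rangle}-1\Big)^+$$
*converges uniformly to a translate of $W$.*

From now on $\lambda$ is the constant belonging to $W$, and
$$U=\lambda^{-1}KW,\qquad G=\frac{KW}{\int W},\qquad G_\sigma=\sigma^{-d}G(\cdot/\sigma),\qquad L=\frac{W^2}{\int W^2}.$$

**Theorem 2.** *Let $f$ be uniformly continuous, $\sigma\to0$ and $n\sigma^d/\log n\to\infty$. Almost surely $\sigma^d\max J_{\sigma,n}\to M\gamma^2$, and every sequence of RKDEs $\hat g_n$ satisfies*
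$$\big\|\hat g_n-G_\sigma(\cdot-\theta(\hat g_n))\big\|_1\to0,\qquad f(\theta(\hat g_n))\to M .$$

In particular $\|\hat g_n-f\|_1\to2$, so this RKDE is inconsistent for every such $f$. What it estimates is the set of global modes.

**Theorem 3.** *Under Assumption A there is a constant $C$, depending only on $f$, such that almost surely the following holds. For every sequence $m_n\ge C\log(1/\sigma)$, the iterates $g_n=R_{\sigma,n}^{m_n}(\bar f_{\sigma,n})$ satisfy*
$$\frac{J_{\sigma,n}(g_n)}{\max J_{\sigma,n}}\to1,\qquad\big\|g_n-G_\sigma(\cdot-\theta(g_n))\big\|_1\to0,\qquad\theta(g_n)\to x_0 .$$

**Theorem 4.** *Under Assumption A, let $\hat g_n$ be a measurable choice of either an RKDE or a limit point of $R^m_{\sigma,n}(\bar f_{\sigma,n})$ as $m\to\infty$. With $\mu_2=\int x_1^2L$,*
$$\theta(\hat g_n)-x_0=-\frac{\mu_2\sigma^2}{2}H^{-1}\nabla\Delta f(x_0)+\frac{H^{-1}\xi_n}{\sqrt{n\sigma^{d+2}}}+o_p\Big(\sigma^2+\frac1{\sqrt{n\sigma^{d+2}}}\Big).$$
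*Here $\xi_n$ does not depend on the choice of $\hat g_n$, and it converges in law to $N\big(0,M\|\partial_1L\|_2^2\,I\big)$.*

This is the form of the expansion for Parzen's mode estimator [16], with $L$ in the role of the kernel. For $\sigma\asymp n^{-1/(d+6)}$ the error is $O_p(n^{-2/(d+6)})$, which is the order of the minimax risk for three derivatives [17].

Earlier, Kim and Scott [12] showed that reweighting approaches the set of stationary points, and the minimizer when the objective is strictly convex. Vandermeulen and Scott [19] proved consistency for a class of convex losses. The draft [1] treats $R^m_{\sigma,n}(\bar f_{\sigma,n})\to R^m(f)$ for fixed $m$, and Lemma 7 proves the version of this that we need. A related attraction to modes occurs in kernel $k$-means [15].

The problem of maximizing $\mathcal Q$ comes from Barnard and Steinerberger [2], who used an indicator weight, and from Madrid and Ramos [14], who introduced the Gaussian weight. For $d=1$, de Dios Pont and Madrid [7] proved that maximizers exist. Up to normalization, the iteration in Theorem 1 is the one whose convergence they leave open in their Section 3.4. Theorem 1 settles the Gaussian case. We do not treat other weights, kernels or losses.

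All four proofs use the following decomposition into separated bumps, in the spirit of concentration-compactness [13].

**Lemma 1.** *Let $\mu_n$ be flat with height $M$. Let $g_n\in\mathcal D$, and suppose that $J_{\mu_n}(g_n)$ and $J_{\mu_n}(R_{\mu_n}g_n)$ both tend to $j>0$. Write $u_n=u_{g_n}$ and $w_n=w_{g_n}$.*

1. *We have $j\le M\gamma^2$, and $\operatorname{supp}w_n$ is covered by a bounded number of unit balls.*
2. *Suppose that $j=M\gamma^2$, or that $\operatorname{supp}w_n$ has bounded diameter. Then the profile $W$ exists. With $q_n=\int xw_n^2/\int w_n^2$, we have $\operatorname{supp}w_n\subset B(q_n,C)$ and*
$$u_n(q_n+\cdot)\to U\text{ in }C^1_{\rm loc},\qquad g_n(q_n+\cdot)\to G\text{ in }L^1,\qquad K\mu_n(q_n)\,\mathcal Q(W)^2\to j .$$
3. *If in addition $g_n=K\pi_n$ where $\operatorname{supp}\pi_n$ has bounded diameter, then $\theta(g_n)-q_n\to0$.*

*Proof of Lemma 1.* For $g\in\mathcal D$ we have $\mu_n(g)\le\|K\mu_n\|_\infty$ and $\|g\|_\infty^2\le k(0)s_g$. Hence
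$$J_{\mu_n}(g)\le4\mu_n(g^2)\le C\sqrt{s_g}\le C. \tag{4}$$
So $s_n=s_{g_n}$ is bounded below. It follows that $\int u_n$ is bounded, as are $u_n$ and each of its derivatives. Every point of $\{u_n\ge1\}$ is thus the center of a ball of fixed radius on which $u_n\ge1/2$. This gives the covering statement.

Along a subsequence we can therefore choose points $p_n^1,\dots,p_n^l\in\{u_n\ge1\}$, with mutual distances tending to infinity, such that
$$\operatorname{supp}w_n\subset\bigcup_iB(p^i_n,C),\qquad u_n(p_n^i+\cdot)\to u^i\text{ in }C^1_{\rm loc},\qquad K\mu_n(p_n^i)\to y_i\le M .$$
Put $w^i=(u^i-1)^+$. The numbers $\lambda_n=s_n\mu_n(w_n)/2$ lie between $cJ_{\mu_n}(g_n)$ and $\mu_n(g_n)$, so we may assume that $\lambda_n\to\lambda_*\in(0,\infty)$.

Lemma 5 gives $\|R_{\mu_n}g_n-g_n\|_{\mathcal H}\to0$. Consequently
$$\|K(w_n\mu_n)-\lambda_nu_n\|_\infty\to0,\qquad\frac{\mu_n(w_nu_n)}{2\mu_n(w_n)}=\frac{\langle R_{\mu_n}g_n,g_n\rangle_{\mathcal H}}{s_n}\to1 .$$
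Passing to the limit with Lemma 6,
$$\lambda_*u^i=y_iKw^i,\qquad Z:=\sum_iy_i\int w^i=\sum_iy_i\int(w^i)^2,\qquad j=\frac{4\lambda_*^2}{Z}.$$
Since $u^i(0)\ge1$, every $y_i$ and every $w^i$ is nonzero. Multiplying the first equation by $y_iw^i$, integrating and summing, we get
$$2\lambda_*Z=\sum_i\sqrt{y_i}\,\mathcal Q(w^i)\Big(y_i\int w^i\Big)\Big(y_i\int(w^i)^2\Big)^{1/2}\le\sqrt M\,\gamma\,Z^{3/2}.$$
Thus $j\le M\gamma^2$, with strict inequality if $l>1$.

Under either hypothesis of part 2 we have $l=1$. Then $w^1$ is a profile and $j=y_1\mathcal Q(w^1)^2$. The pdfs $g_n(p_n^1+\cdot)$ converge pointwise to the pdf $Kw^1/\int w^1$, and hence in $L^1$ by Scheffé's lemma. Also $q_n-p_n^1$ tends to the center of $w^1$. By Proposition 2 the recentered limits do not depend on the subsequence, which proves part 2.

In part 3, the $L^1$ convergence keeps $\operatorname{supp}\pi_n$ at bounded distance from $q_n$. So $g_n(q_n+\cdot)$ has uniformly Gaussian tails, and its mean converges to that of $G$, which is $0$. ∎

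*Proof of Theorem 1.* Let $\nu$ be Lebesgue measure, which is flat with height $1$, and put $g_m=K\phi_m/\|\phi_m\|_1$. Then $\phi_{m+1}=w_{g_m}$ and $g_{m+1}=R_\nu g_m$. By Lemma 5 and (4), $J_\nu(g_m)$ increases to some $j\in(0,\infty)$. By Lemma 1, the supports of the $\phi_m$, $m\ge1$, have bounded volume.

To bound their diameter we use a reflection argument of Jones [9]. Let $\operatorname{supp}\phi_1\subset B_r$. Then $\phi_1$, and hence every later $\phi_m$, leans away from each half-space that misses $B_r$. If $|y|<|x|-2r$, the set of points closer to $x$ than to $y$ is such a half-space, so $\phi_m(y)\ge\phi_m(x)$. The volume bound now confines all the supports to one ball.

By part 2 of Lemma 1, $W$ exists and $j=\mathcal Q(W)^2$. It is unique by Proposition 2. Moreover, every subsequence of $u_{g_m}$ has a further subsequence converging in $C^1_{\rm loc}$ to some $U(\cdot-q)$.

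Suppose two centers $q\ne q'$ occur, and let $E$ be the set of points closer to $q'$ than to $q$. The function $U(\cdot-q)$ leans strictly away from $E$. So some $\phi_m$ leans away from $E$, and then all later ones do. Hence $W(\cdot-q')$ does too, which gives the false inequality $W(0)\le W(q-q')$. This proves convergence.

If also $\phi_0\in L^2$, then Lemma 5 gives $\mathcal Q(\phi_0)^2\le J_\nu(g_0)\le\mathcal Q(W)^2$. Since $\mathcal Q(\phi)\le\mathcal Q(|\phi|)$, we conclude that $\mathcal Q(W)=\gamma$.

Any maximizer has constant sign, because $k>0$. Take its absolute value as $\phi_0$. Equality in Lemma 5 makes $\phi_0$ proportional to $\phi_1$. So the sequence $(\phi_m)_{m\ge1}$ is constant, and $\phi_1$ is a translate of $W$. ∎

*Proof of Theorem 2.* By Lemma 6, $\nu_n$ is almost surely flat with height $M$. Let $f(x_*)=M$ and apply (8) to $\phi=W(\cdot-x_*/\sigma)$. Together with Lemma 6 this gives
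$$\liminf_n\max J_{\nu_n}\ge M\mathcal Q(W)^2=M\gamma^2 .$$
Maximizers are fixed points of $R_{\nu_n}$, so part 1 of Lemma 1 gives the matching upper bound. The mixing measure of a fixed point $g$ is carried by $\operatorname{supp}w_g$. Parts 2 and 3 of Lemma 1 give the remaining claims, since $K\nu_n-f_\sigma\to0$ uniformly. ∎

*Proof of Theorem 3.* Write $g_m$ for the rescaled iterates, $w_m=w_{g_m}$ and $J=J_{\nu_n}$. By Lemma 3 and a diagonal argument, there is $m_0\le\log(1/\sigma)$ for which $w_{m_0}$ is log-concave and supported in $B_{o(1/\sigma)}$.

We apply Lemma 4 repeatedly. Each step extends the support by at most $C_1$, so the support stays in $B_{o(1/\sigma)}$ for any $O(\log(1/\sigma))$ steps. After one step the log-concavity parameter $\beta$ is $\kappa\sigma^2/8$. While $\beta\le c_1/2$, each step multiplies it by at least $(1+c_1)/(1+c_1/2)$, and afterwards it stays above $c_1/2$. So there is $m_1=\lceil C\log(1/\sigma)\rceil$ such that, for $m_1\le m\le2m_1$, the set $\operatorname{supp}w_m$ has bounded diameter and lies in $B_{o(1/\sigma)}$.

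For $m_1<m\le2m_1$, the mixing measure of $g_m$ has support of bounded diameter, so $s_{g_m}\ge c$. Then $w_m\ge1/2$ on a ball of fixed radius, and this ball has $\nu_n$-mass at least $c$ by Lemma 6. Hence $J(g_m)\ge c$.

The sequence $J(g_m)$ is nondecreasing and bounded. So some $m\in(m_1,2m_1)$ satisfies $J(g_{m+1})-J(g_m)=O(1/m_1)$. Apply Lemma 1 to these iterates, along any subsequence of $n$ on which $J(g_m)$ converges. Since $q_n=o(1/\sigma)$, the limit is $\gamma^2\lim K\nu_n(q_n)=M\gamma^2$.

By monotonicity and Theorem 2, $J(g_{m_n})\to M\gamma^2$ for every sequence $m_n\ge2m_1$. For $m_n>2m_1$ we conclude by applying part 2 of Lemma 1 to $g_{m_n-1}$, and then parts 2 and 3 to $g_{m_n}$. ∎

*Proof of Theorem 4.* Let $g$ be the rescaled estimator, and put $u=u_g$, $w=w_g$ and $q=\int xw^2/\int w^2$. By Lemma 5, $g$ is a fixed point. By Theorems 2 and 3, $J_{\nu_n}(g)\to M\gamma^2$. Lemma 1 then shows that almost surely
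$$\lambda_nu=K(w\nu_n),\qquad\lambda_n\to M\lambda,\qquad u(q+\cdot)\to U\text{ in }C^1_{\rm loc},\qquad\sigma q\to0 .$$
It also shows that eventually $u\le C$ and $\operatorname{supp}w\subset B(q,C)$, where $C$ can be taken deterministic.

*Step 1: an estimating equation.* Because $\nabla k$ is odd,
$$\int\nabla(w^2)\,d\nu_n=\frac2{\lambda_n}\iint\nabla k(x-y)\,w(x)w(y)\,d\nu_n(x)\,d\nu_n(y)=0 .$$
Splitting $\nu_n=f_\sigma dx+\eta_n$ and integrating by parts gives
$$\sigma\int w(x)^2\,(\nabla f)(\sigma x)\,dx=\int\nabla(w^2)\,d\eta_n . \tag{5}$$
The right side is $o(\sigma^2)$ by Lemma 8, with $\chi$ a cutoff function. By Taylor expansion about $\sigma q$, the left side is
$$\sigma\Big(\int w^2\Big)\Big[(H+o(1))\,\sigma q+\tfrac12\mu_2\sigma^2\nabla\Delta f(0)+o(\sigma^2)\Big]. \tag{6}$$
Hence $q\to0$, and so $\nabla(w^2)\to\nabla(W^2)$ uniformly.

*Step 2: the fluctuation.* Let $\xi_n=\sqrt{n\sigma^d}\int\nabla L\,d\eta_n$. The Lindeberg theorem gives the stated normal limit.

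Eventually $\partial_i(w^2)$ lies in the class $\mathcal F=\{C\varphi^+\psi\,1_{B_C}:\varphi,\psi\in\mathcal A\}$, where $\mathcal A$ is defined before Lemma 8. By that lemma, $\mathcal F$ has sup-norm entropy $O(\log^{d+1}(1/\epsilon))$ at scale $\epsilon$.

The expected supremum of an empirical process is at most a constant times its bracketing entropy integral, taken up to the $L^2$ norm of an envelope [18, Corollary 19.35]. We apply this to the functions $\sigma^{-d/2}(F-\partial_i(W^2))(\cdot/\sigma)$, where $F\in\mathcal F$ is within $\delta$ of $\partial_i(W^2)$ in sup norm. Since $\sigma^{-d/2}1_{B_{C\sigma}}$ is bounded in $L^2(f)$,
$$\mathbb E\sup_F\sqrt{n\sigma^d}\,\Big|\int\big(F-\partial_i(W^2)\big)\,d\eta_n\Big|\le C\int_0^{C\delta}\log^{(d+1)/2}(1/\epsilon)\,d\epsilon .$$
The bound tends to $0$ with $\delta$. So the right side of (5) equals $(n\sigma^d)^{-1/2}(\int W^2)(\xi_n+o_p(1))$. By (6), $\sigma q$ has the claimed expansion.

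*Step 3: replacing $q$ by the mean.* It remains to show that $\theta(g)-q=O(\sigma^2)$, which is $O(\sigma^3)$ in the original coordinates. On $B=B(q,C)$ we have $f_\sigma=M+O(\sigma^2)$. By Lemma 8, $\lambda_nu=MKw+O(\sigma^2)$ there.

Let $\check u,\check w$ be the reflections of $u,w$ in $\{x_1=q_1\}$, and put $\delta_n=\sup_B|u-\check u|$. Suppose that $\delta_n/\sigma^2\to\infty$ along a subsequence. We can write $w-\check w=\alpha_n(u-\check u)$, where $0\le\alpha_n\le1$ and $\alpha_n\to1_{\{U>1\}}$ a.e. By Arzelà–Ascoli, a further subsequence of $(u-\check u)/\delta_n$ converges uniformly on $B$. The limit $V$ is nonzero, odd in $x_1$, and satisfies
$$\lambda V=K(1_{\{U>1\}}V).$$

On the half-ball $\{U>1,\,x_1>0\}$ this is an eigenvalue equation for the positive kernel in (1). The positive function $-\partial_1U$ solves the same equation. By Jentzsch's theorem, $V$ is a nonzero multiple of $\partial_1U$ on $\{U>1\}$.

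The definition of $q$ gives $\int(x_1-q_1)(w^2-\check w^2)=0$. Dividing by $\delta_n$ and passing to the limit yields $\int x_1W\partial_1W=0$. But this integral equals $-\frac12\int W^2$, a contradiction.

So $\delta_n=O(\sigma^2)$, and therefore $\int(x_1-q_1)w\,dx=O(\sigma^2)$. By Lemma 8 the same bound holds with $d\nu_n$ in place of $dx$. The other coordinates are treated identically, and $\theta(g)=\nu_n(xw)/\nu_n(w)$. ∎

## 4 Auxiliary Results

In this section Assumption A is in force, and all statements hold almost surely. Fix $r,\kappa>0$ such that $f\ge M/2$ and $\nabla^2\log f\le-\kappa I$ on $B_{3r}$.

Call $\phi\ge0$ *$\beta$-log-concave* if $\phi\,e^{\beta|x|^2/2}$ is log-concave. In that case $K\phi$ is $\beta/(1+\beta)$-log-concave [3].

Let $\omega$ be either the constant $1$ or $w_g/\|w_g\|_\infty$ for some $g\in\mathcal D$. By Lemma 8, $\omega$ has a Lipschitz constant depending only on $d$. Taking $\chi$ in that lemma to be $k$ and its derivatives, we get, uniformly in $\omega$,
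$$\|K(\omega\nu_n)-K(\omega f_\sigma)\|_{C^2(B_n)}=o(\sigma^2). \tag{7}$$
If $h=K(\omega\nu_n)$, then the next iterate $h/\nu_n(\omega)$ has weight function $(h-t)^+/t$, where
$$t=\frac{\|h\|^2_{\mathcal H}}{2\nu_n(\omega)} .$$
The next lemma shows that subtracting $t$ amplifies log-concavity, while the curvature of $f$ absorbs the sampling error.

**Lemma 2.** *Let $0\le\beta\le1$ and $\tilde h=K\phi$, where $0\le\phi\le M$ and $\phi$ is $(\beta+\kappa\sigma^2)$-log-concave. Let $B$ be a ball or $\mathbb R^d$. Suppose that $\|h-\tilde h\|_{C^2(B)}=o(\sigma^2)$ and $t\ge c$. Then for large $n$, uniformly in these data, $(h-t)^+1_B$ is $\beta'$-log-concave with*
$$\beta'=\Big(1+\frac t{2M}\Big)\frac\beta{1+\beta}+\frac{\kappa\sigma^2}8 .$$

*Proof of Lemma 2.* For small $\sigma$, the function $\tilde h$ is $\big(\frac\beta{1+\beta}+\frac{\kappa\sigma^2}6\big)$-log-concave. It is also bounded in $C^2$. The set $B\cap\{h>t\}$ lies in the convex set $B\cap\{\tilde h\ge t/2\}$, on which
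$$\nabla^2\log h=\nabla^2\log\tilde h+o(\sigma^2)\le-\Big(\frac\beta{1+\beta}+\frac{\kappa\sigma^2}8\Big)I .$$
So $B\cap\{h>t\}$ is convex. On this set $h\le2M$, and
$$\nabla^2\log(h-t)=\frac h{h-t}\nabla^2\log h-\frac{t\,\nabla h\nabla h^{\top}}{h(h-t)^2}\le-\beta'I .\qquad∎$$

**Lemma 3.** *For each $0<\epsilon<r$ there is a fixed $m$ such that, for large $n$, the weight function $w_m$ of the $m$-th rescaled iterate is log-concave and supported in $B_{\epsilon/\sigma}$.*

*Proof of Lemma 3.* The support statement follows from Lemma 7. Let $B^m$ be the centered ball of radius $(2+2^{-m-1})r/\sigma$. Put $\omega_{-1}=1$ and $\omega_m=w_m/\|w_m\|_\infty$. We show by induction that $\omega_m1_{B^m}$ is log-concave for large $n$. This is clear for $m=-1$.

For the induction step take $\phi=f_\sigma\omega_{m-1}1_{B^{m-1}}$ and $h=K(\omega_{m-1}\nu_n)$. On $B^m$, truncating to $B^{m-1}$ changes $K(f_\sigma\omega_{m-1})$ by $O(e^{-c/\sigma^2})$ in $C^2$. So (7) gives the approximation required in Lemma 2. For fixed $m$ the threshold $t$ has a positive limit, by Lemma 7. Lemma 2 completes the step. ∎

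**Lemma 4.** *There are $c_1\in(0,\frac12]$ and $C_1$, depending only on $d$ and $M$, such that the following holds for large $n$. Let $g\in\mathcal D$, and suppose that $w_g$ is $\beta$-log-concave, with $0\le\beta\le1$, and supported in $B_{2r/\sigma}$. Then the weight function of $R_{\nu_n}g$ is $\beta'$-log-concave with*
$$\beta'=(1+c_1)\frac{\beta}{1+\beta}+\frac{\kappa\sigma^2}8\le1 .$$
*Its support lies within distance $C_1$ of $\operatorname{supp}w_g$, and has diameter at most $C_1/\sqrt\beta$ if $\beta>0$.*

*Proof of Lemma 4.* Let $\omega=w_g/\|w_g\|_\infty$, $h=K(\omega\nu_n)$ and $\tilde h=K(\omega f_\sigma)$. Outside $B_n$ both $h$ and $\tilde h$ are $O(e^{-n})$ in $C^2$, so (7) holds on all of $\mathbb R^d$. The main point is to bound $t$ below uniformly in $g$.

Let $\omega(p)=1$. The set $A=\{\omega\ge1/2\}$ is convex and contains $B(p,c_0)$, where $c_0$ depends only on $d$. Put $A_\tau=p+\tau(A-p)$. For integers $j\ge1$, log-concavity gives $\{\omega\ge2^{-j}\}\subset A_j$, and convexity gives $A_j+B_{c_0}\subset A_{j+1}$. Therefore
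$$\nu_n(A_j)\le C\int_{A_{j+1}}K\nu_n\le C(j+1)^d|A|,\qquad\nu_n(\omega)\le\sum_{j\ge1}2^{1-j}\nu_n(A_j)\le C|A| .$$

On the other hand $A_{1/2}+B_{c_0/2}\subset A$. So $\tilde h$, and hence $h$, is bounded below on $A_{1/2}$. The Fourier transform of $k$ lies in $(0,1]$, so $\|h\|_{\mathcal H}^2\ge\|h\|_2^2\ge c|A|$. Thus $t\ge c$, and Lemma 2 gives the log-concavity.

The new support lies in $\{\tilde h\ge c/2\}$. Since $\omega f_\sigma\le M$, this set is within bounded distance of $\operatorname{supp}\omega$. Since $\tilde h\le M$ and $\tilde h$ is $\beta/2$-log-concave, its diameter is at most $C/\sqrt\beta$. ∎

## 5 Basic Lemmas

The first lemma is the majorization argument of [12], with the remainder kept.

**Lemma 5.** *If $J_\nu(g)>0$, then*
$$J_\nu(R_\nu g)-J_\nu(g)\ge2s_g\,\nu(w_g)\,\|R_\nu g-g\|^2_{\mathcal H}.$$
*RKDEs exist, and they are fixed points of $R_{\sigma,n}$. The iterates from the KDE are well defined, and their limit points are fixed points. If $\phi\ge0$ is a nonzero element of $L^1(\nu)\cap L^2(\nu)$ and $g=K(\phi\nu)/\nu(\phi)$, then*
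$$J_\nu(g)\ge\frac{\nu\big(\phi K(\phi\nu)\big)^2}{\nu(\phi)^2\,\nu(\phi^2)}, \tag{8}$$
*with equality only if $\phi$ is proportional to $w_g$, $\nu$-a.e.*

**Lemma 6.** *If $\mu_n$ is flat and $K\mu_n(p_n)\to y$, then $\mu_n(p_n+\cdot)$ converges vaguely to $y$ times Lebesgue measure. If $n\sigma^d/\log n\to\infty$, then almost surely $\|K\nu_n-f_\sigma\|_\infty\to0$, and $\nu_n$ is flat with height $M$.*

**Lemma 7.** *Let $n\sigma^d/\log n\to\infty$. In the original coordinates put $g_m=R^m_{\sigma,n}(\bar f_{\sigma,n})$ and $f_m=R^m(f)$. Almost surely, for each fixed $m$, we have $\|g_m-f_m\|_\infty\to0$ and $\|g_m\|_{\mathcal H_\sigma}\to\|f_m\|_2$, and $\frac1n\sum_i(2g_m(X_i)-\|g_m\|^2_{\mathcal H_\sigma})^+$ has a positive limit. Moreover, for $0<y<M$ and all large $m$, we have $4f_m\le\|f_m\|_2^2$ on $\{f\le y\}$.*

Let $\mathcal A$ be the set of real functions $\varphi$ on $\mathbb R^d$ that have an entire extension with $|\varphi(x+iy)|\le e^{|y|^2}$.

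**Lemma 8.**

1. *For $g\in\mathcal D$, the functions $(u_g-1)/\|w_g\|_\infty$ and $\partial_iu_g/\|w_g\|_\infty$ belong to $6\mathcal A$.*
2. *Let $0<\delta<1/2$. On a ball of radius $O(\sqrt{\log(1/\delta)})$, the class $\mathcal A$ has a sup-norm $\delta$-net of log-cardinality $O(\log^{d+1}(1/\delta))$.*
3. *Let $\chi$ be Lipschitz with $|\chi(x)|\le Ce^{-|x|^2/4}$. Under Assumption A, almost surely*
$$\sup_{\varphi,\psi\in\mathcal A,\ |p|\le n}\Big|\int\chi(x-p)\,\varphi^+(x)\,\psi(x)\,d\eta_n(x)\Big|=o(\sigma^2).$$

## A Proofs

*Proof of Lemma 5.* Put $g'=R_\nu g$, $T=2g-s_g$ and $T'=2g'-s_{g'}$. By convexity, $(T'^+)^2\ge(T^+)^2+2T^+(T'-T)$. By the reproducing property,
$$\nu\big(T^+(T'-T)\big)=\nu(T^+)\big(2\langle g',g'-g\rangle_{\mathcal H}-s_{g'}+s_g\big)=\nu(T^+)\,\|g'-g\|_{\mathcal H}^2 .$$
This proves the first inequality.

On the compact convex hull of the $\Phi_\sigma(X_i)$ we have $\max_ig(X_i)\ge\|g\|_{\mathcal H_\sigma}^2$. So $J_{\sigma,n}$ is positive and $R_{\sigma,n}$ is continuous there. The map $R_{\sigma,n}$ takes values in this hull. The claims about RKDEs and iterates now follow from the first inequality.

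Finally, $\nu(\phi T)=s_g\nu(\phi)=\nu(\phi K(\phi\nu))/\nu(\phi)$. So (8) is the inequality $\nu(\phi T)\le\nu(\phi T^+)\le(\nu(\phi^2)J_\nu(g))^{1/2}$. ∎

*Proof of Lemma 6.* Since $K\mu_n$ is bounded, the $\mu_n$-masses of unit balls are uniformly bounded. Any vague limit point $\mu$ of the translates is therefore tempered and satisfies $K\mu\equiv y$. The Fourier transform of $k$ has no zeros, so $\mu=y\,dx$.

Next, $K\nu_n=\bar f_{\sigma,n}(\sigma\,\cdot)$. The Gaussian KDE of a uniformly continuous density converges uniformly, almost surely, when $\sigma\to0$ and $n\sigma^d/\log n\to\infty$ [8]. Flatness follows from the uniform continuity of $f$. ∎

*Proof of Lemma 7.* Let $P_n$ be the empirical measure, which almost surely converges weakly to $f\,dx$. Suppose $\omega_n\to\omega$ uniformly, where $\omega\ge0$ is bounded and uniformly continuous with $\int f\omega>0$.

The $\nu_n$-masses of unit balls are uniformly bounded, so $P_n\big(k_\sigma(x-\cdot)\,|\omega_n-\omega(x)|\big)\to0$ uniformly in $x$. Hence $g=P_n(\omega_n\Phi_\sigma)/P_n(\omega_n)$ converges uniformly to $f\omega/\int f\omega$. Also $\|g\|^2_{\mathcal H_\sigma}=P_n(\omega_ng)/P_n(\omega_n)$ converges to the squared $L^2$ norm of this limit.

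Apply this first with $\omega=1$, and then inductively with $\omega=(2f_m-\|f_m\|_2^2)^+$. Here $\int f\omega>0$, because $\max f_m\ge\|f_m\|_2^2$ and $f>0$ wherever $f_m>0$. This proves the convergence statements.

By induction, $f_m=\ell_m(f)$ for a function $\ell_m\ge0$ such that $\ell_m(y)/y^{m+1}$ is nondecreasing. Take $y<y'<y''<M$. Since $\ell_m(y'')\le1/|\{f>y''\}|$,
$$\int_{\{f\le y'\}}f_m\le\frac{\ell_m(y'')}{y''}\Big(\frac{y'}{y''}\Big)^m\to0 .$$
So for large $m$ we have $\|f_m\|_2^2\ge\frac12\ell_m(y')\ge\frac12(y'/y)^{m+1}\ell_m(y)\ge4\ell_m(y)$. ∎

*Proof of Lemma 8.* We have $|k(x+iy)|=k(x)e^{|y|^2/2}$, so $|u_g(x+iy)|\le\|u_g\|_\infty e^{|y|^2/2}$. Part 1 follows from $2\le\|u_g\|_\infty\le2\|w_g\|_\infty$ and Cauchy's estimate on unit circles.

For part 2, let the ball be $B(p,\varrho)$. On a complex line through $p$ with real direction, any $\varphi\in\mathcal A$ is bounded by $e^{4\varrho^2}$ on the disc of radius $2\varrho$. So its Taylor polynomial of degree $N$ at $p$ has error at most $e^{4\varrho^2}2^{-N}$ on the ball, and $N=O(\log(1/\delta))$ suffices. These polynomials lie in a ball of radius $2$ in a normed space of dimension $O(\log^d(1/\delta))$. The volume bound on covering numbers gives the claim.

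For part 3, let $\epsilon_n^2=(\log n)^{d+1}/(n\sigma^d)$, so that $\epsilon_n=o(\sigma^2)$. Take $\delta=n^{-2}$, $\varrho^2=8\log n$, and a $\delta$-net of values of $p$. By part 2, the functions $F=\chi(\cdot-p)\varphi^+\psi$ have a sup-norm $C\delta$-net of log-cardinality $O((\log n)^{d+1})$, which we may choose within the class.

Each $F(X_i/\sigma)$ is bounded by $C$ and has variance at most $C\sigma^d$. For fixed $\tau$ and large $n$, Bernstein's inequality gives
$$\mathbb P\big(|\eta_n(F)|>\tau\epsilon_n\big)\le2\exp\big(-c\tau^2(\log n)^{d+1}\big).$$
For large $\tau$, a union bound and the Borel–Cantelli lemma give $|\eta_n(F)|\le\tau\epsilon_n$ eventually, on the whole net. The total variation of $\eta_n$ is at most $2\sigma^{-d}=O(n)$. Passing from the net to the full class therefore costs $O(1/n)=O(\epsilon_n)$. ∎

## References

[1] Anonymous. *On Consistency of Non-convex RKDEs*. Manuscript.

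[2] R. C. Barnard and S. Steinerberger. Three convolution inequalities on the real line with connections to additive combinatorics. *J. Number Theory*, 207, 2020.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

[4] M. Burger, M. Di Francesco, and M. Franek. Stationary states of quadratic diffusion equations with long-range attraction. *Commun. Math. Sci.*, 11, 2013.

[5] J. A. Carrillo, S. Hittmeir, B. Volzone, and Y. Yao. Nonlinear aggregation-diffusion equations: radial symmetry and long time asymptotics. *Invent. Math.*, 218, 2019.

[6] W. Chen, C. Li, and B. Ou. Classification of solutions for an integral equation. *Comm. Pure Appl. Math.*, 59, 2006.

[7] J. de Dios Pont and J. Madrid. On classical inequalities for autocorrelations and autoconvolutions. arXiv:2106.13873, 2021.

[8] L. Devroye and T. J. Wagner. The strong uniform consistency of kernel density estimates. In *Multivariate Analysis V*. North-Holland, 1980.

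[9] C. K. R. T. Jones. Asymptotic behaviour of a reaction-diffusion equation in higher space dimensions. *Rocky Mountain J. Math.*, 13, 1983.

[10] G. Kaib. Stationary states of an aggregation equation with degenerate diffusion and bounded attractive potential. arXiv:1604.07298, 2016.

[11] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[12] J. Kim and C. D. Scott. Robust kernel density estimation. *J. Mach. Learn. Res.*, 13, 2012.

[13] P.-L. Lions. The concentration-compactness principle in the calculus of variations. The locally compact case, part 1. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 1, 1984.

[14] J. Madrid and J. P. G. Ramos. On optimal autocorrelation inequalities on the real line. *Commun. Pure Appl. Anal.*, 20, 2021.

[15] D. Marin, M. Tang, I. Ben Ayed, and Y. Boykov. Kernel clustering: density biases and solutions. arXiv:1705.05950, 2017.

[16] E. Parzen. On estimation of a probability density function and mode. *Ann. Math. Statist.*, 33, 1962.

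[17] A. B. Tsybakov. Recursive estimation of the mode of a multivariate distribution. *Problems Inform. Transmission*, 26, 1990.

[18] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[19] R. Vandermeulen and C. Scott. Consistency of robust kernel density estimators. In *COLT*, PMLR 30, 2013.
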